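# The Price of Oblivious Randomized Direct Search on Sharp Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider elitist direct search in $\mathbb R^N$ with isotropic steps whose lengths are drawn from a fixed distribution. Jägersküpper showed that with log-uniform lengths (ORDS) such an oblivious search minimizes the Euclidean norm only logarithmically slower than perfect step-size control. In return, it has no step size that could collapse. We ask whether this bargain extends to other convex functions, and show that it does not. Our test functions are the norms whose unit ball is the convex hull of the Euclidean unit ball and two antipodal points of length $\kappa$. Let $d$ and $\varepsilon$ be the initial and the target error. For fixed $\kappa$ and large $N$, ORDS has a threshold at $\kappa=\sqrt2$. Below it, $O(N\ln^2(Nd/\varepsilon))$ steps suffice with high probability, provided the start is at distance $\Omega(d)$ from the axis and $\ln(d/\varepsilon)=e^{o(N)}$. Above it, from a cone of starting points, ORDS stalls for $\min\{e^{\Omega(N)},\Omega(d/\varepsilon)\}$ steps. For large $N$, $\varepsilon\le d/N$ and worst-case starts, *every* length distribution loses a factor $\min\{e^N,d/\varepsilon\}^{\Omega(1)}$ on one of these norms. For a given $\kappa$, gaps in the distribution are a remedy. For fixed $\delta>0$ and $\sqrt2\le\kappa\le c_\delta\sqrt N$, avoiding the stall costs a factor $\Omega(e^{(1-\delta)\kappa^2/2})$ on the Euclidean norm, and under the provisos above a geometric sequence of lengths with ratio $O(e^{(1+\delta)\kappa^2/2})$ avoids it.

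## 1 Introduction

A function $f\colon\mathbb R^N\to\mathbb R$ is to be minimized by means of evaluations alone. We are interested in how the number of evaluations grows with the dimension $N$ and with the ratio between the initial error $d$ and the target error $\varepsilon$. All methods in this paper have the following form.

Given $\mathbf x^{[0]}\in\mathbb R^N$, for $i=1,2,\dots$ DO

1. draw a length $\ell\ge0$ and, independently, a direction $\mathbf U$ uniformly from the unit sphere
2. evaluate $f$ at $\mathbf y:=\mathbf x^{[i-1]}+\ell\,\mathbf U$
3. set $\mathbf x^{[i]}:=\mathbf y$ if $f(\mathbf y)\le f(\mathbf x^{[i-1]})$, and $\mathbf x^{[i]}:=\mathbf x^{[i-1]}$ otherwise

Instruction 1 covers all isotropic distributions, and Instruction 3 is *elitist selection*. A *step-size control* may let the distribution of $\ell$ depend on the past in any way; in our lower bounds it may even know $f$. The search is *oblivious* if the lengths are drawn independently from one distribution $\mu$.

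Jägersküpper [1] proposed the oblivious method $\mathrm{ORDS}_{[a,b]}$, in which $\mu$ has density $1/(\ell\ln(b/a))$ on $[a,b]$, with $a$ of order $\varepsilon/\sqrt N$ and $b$ of order $d$. He analyzed it on SPHERE, i.e., for minimizing the Euclidean distance from a point $\mathbf x^*$. Let $g_\mu(\varrho)$ be the expected decrease of this distance in one step made at distance $\varrho$. By the triangle inequality, $g_\mu$ is non-decreasing. We use the following bounds [1, Eq. (1), Eq. (5), Lemma 3].

**Proposition 1.** *Let $N\ge4$.*

*(a) Every $\mu$ has $g_\mu(\varrho)<0.52\varrho/(N-1)$.*

*(b) A fixed length $0<\ell\le\varrho/\sqrt N$ yields an expected decrease of more than $0.35\ell/\sqrt{N+1}-\ell^2/(2\varrho)$.*

*(c) If $a\le0.1\varrho/\sqrt{N+1}$ and $b\ge0.7\varrho/\sqrt{N+1}$, then $\mathrm{ORDS}_{[a,b]}$ has $g_\mu(\varrho)>0.09\varrho/((N+1)\ln(b/a))$.*

So perfect control gains $\Theta(\varrho/N)$ per step. Up to a constant, the factor that $\mu$ loses on SPHERE is therefore

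$$\operatorname{price}_\mu[\varepsilon,d]:=\sup_{\varepsilon\le\varrho\le d}\frac{\varrho}{N\,g_\mu(\varrho)},$$

and for ORDS it is $O(\ln(b/a))$. What this price is meant to buy is robustness, in particular against premature convergence. Since ORDS tries every relevant scale once in $O(\ln(b/a))$ steps, one may expect it to keep up with step-size control on any reasonable function. However, steps on the other scales are not just wasted. Some of them are accepted, and they change where the search goes. This raises the following

**Question:** Does ORDS, or any other oblivious search, stay within a logarithmic factor of the best step-size control on convex functions?

We answer it with a one-parameter deformation of SPHERE. Fix $\kappa\ge1$ and a unit vector $\mathbf e$, and let

$$\mathrm{HIGHWAY}_\kappa(\mathbf x):=\min_{t\in\mathbb R}\Big(\frac{|t|}{\kappa}+|\mathbf x-\mathbf x^*-t\mathbf e|\Big).$$

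This is the time needed to travel from $\mathbf x$ to $\mathbf x^*$ if the speed is $\kappa$ on the line $\mathbf x^*+\mathbb R\mathbf e$ and $1$ elsewhere. It is a norm of $\mathbf x-\mathbf x^*$ and lies between $|\mathbf x-\mathbf x^*|/\kappa$ and $|\mathbf x-\mathbf x^*|$. We take its value as the error. Its sublevel sets are balls with two conical tips, which are right-angled for $\kappa=\sqrt2$. For large $N$ we prove the following in Section 3.

- For fixed $\kappa<\sqrt2$, ORDS has a runtime bound of the same order as the one in [1]. For fixed $\kappa>\sqrt2$ there is a cone of starting points from which it stalls for $\min\{e^{\Omega(N)},\Omega(d/\varepsilon)\}$ steps (Theorem 5). For $\kappa>2$ this can happen with the parameters and the random initialization of [1] (Corollary 6).
- Let $\delta>0$ be fixed and $\sqrt2\le\kappa\le c_\delta\sqrt N$. Every distribution whose price is below $c_\delta e^{(1-\delta)\kappa^2/2}$ stalls from a cone of starting points (Theorem 8). Lengths in geometric progression with a ratio of order $e^{(1+\delta)\kappa^2/2}$ do not stall (Theorem 9).
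- Consequently, for $\varepsilon\le d/N$ and worst-case starts, every oblivious search loses a factor $\min\{e^N,d/\varepsilon\}^{\Omega(1)}$ on SPHERE or on a suitable $\mathrm{HIGHWAY}_\kappa$ (Theorem 10).

The upper bounds assume a start at distance $\Omega(d)$ from the highway, and they hold with high probability as long as the runtime bound is below $e^{cN}$ for a small constant $c>0$. The lower bounds allow such starts too, so the search is not placed at the kink of $f$.

## 2 Related Work

Scale-free step lengths in one dimension were studied by Rowe and Hidović [2] and by Dietzfelbinger, Rowe, Wegener and Woelfel [3]. Tikhomirov [4] gives bounds polylogarithmic in $1/\varepsilon$ for time-homogeneous monotone random search on general classes of functions. His constants depend on the function and the dimension, which is compatible with our lower bounds, since these are capped at $e^{O(N)}$.

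The closest positive result in high dimension is due to Golovin et al. [5]. Their method tries a geometric sequence of radii with ratio 2 and moves to the best sample. On smooth, strongly convex functions with condition number $K$ it needs $O(NK\ln^2(Nd/\varepsilon))$ evaluations, and their lower bound for isotropic sampling is polynomial too. Without elitist selection, isotropic sampling can minimize non-smooth Lipschitz convex functions at a cost polynomial in $N$ and $1/\varepsilon$ [6].

Near the highway our function is a *sharp ridge* with slope $\sqrt{\kappa^2-1}$. This is a classical test case for evolution strategies. Oyman, Beyer and Schwefel [7] observed that elitist strategies are slow on ridges. Beyer and Meyer-Nieberg [8], Arnold [9], and Arnold and MacLeod [10] use mean-value approximations to show that step-size adaptation in non-elitist strategies can fail on steep sharp ridges. For cumulative adaptation the critical slope is 1, the same right angle that we find for ORDS. We take two ideas from this literature: splitting a step into an axial and a radial part, and the observation that a fixed step length holds the search at a characteristic distance from the axis.

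Rigorous results on premature convergence are due to Glasmachers [11] for the (1+1) evolution strategy and to Huang and Zhang [12] for probabilistic direct search. There the cause is an adapted step size that tends to zero, which is the very mechanism that an oblivious search removes. We know of no earlier analysis of oblivious multi-scale search on ridges that tracks the dimension.

## 3 Oblivious Search on HIGHWAY and its Analysis

Let $N\ge6$, $\kappa>1$, $\mathbf x^*=0$, $f:=\mathrm{HIGHWAY}_\kappa$ and $d:=f(\mathbf x^{[0]})$. Put $\beta:=1/\kappa$ and $\alpha:=\sqrt{1-\beta^2}$. For a point $\mathbf x$ let

$$h:=\langle\mathbf x,\mathbf e\rangle,\qquad R:=|\mathbf x-h\mathbf e|,\qquad r:=R/\alpha,\qquad F:=\beta h+\alpha R .$$

We write $r^{[i]}$ for $r(\mathbf x^{[i]})$. By the Cauchy–Schwarz inequality, $f\ge F$ everywhere.

By symmetry we may always orient $\mathbf e$ so that the current point has $h\ge0$. If $\beta r\le h$, the minimum defining $f$ is attained at $t=h-\beta r$, and $f=F\ge r$. Otherwise it is attained at $t=0$, and $f=|\mathbf x|<r$. Since $F-r=\beta(h-\beta r)$, every point with $r\le F$ has $f=F$.

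In both cases the optimal entry point $\mathbf z=t\mathbf e$ has distance $\min\{r,f\}$ from $\mathbf x$, and $f(\mathbf x)-f(\mathbf y)\ge|\mathbf x-\mathbf z|-|\mathbf y-\mathbf z|$ for all $\mathbf y$. Hence

$$\mathbb E[\text{decrease of }f\text{ in one step}]\ \ge\ g_\mu(\min\{r,f\}).\tag{1}$$

So the search makes progress as long as it keeps away from the highway, and we have to understand how $r$ evolves.

**A single step.** Let $r>0$ and $\mathbf y=\mathbf x+\ell\mathbf U$ with $\ell>0$. Let $U_1$ and $U_2$ be the components of $\mathbf U$ along $\mathbf e$ and along $(\mathbf x-h\mathbf e)/R$. Put

$$W:=-\beta U_1-\alpha U_2,\qquad V:=\alpha U_1-\beta U_2,\qquad Z:=\sqrt{U_1^2+U_2^2},\qquad\tau:=\frac{\ell}{2r}.$$

Then $(W,V)$ is distributed like two coordinates of $\mathbf U$, and $U_1=-\beta W+\alpha V$. Moreover,

$$\mathbb P\{Z>z\}=(1-z^2)^{(N-2)/2}\le e^{-z^2(N-2)/2}\le e^{-z^2N/4}\qquad(0\le z\le1).\tag{2}$$

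Call $\Delta:=F(\mathbf x)-F(\mathbf y)$ the *gain* of the step and $S:=-\beta\ell U_1$ its *slide*. The slide is the part of the gain that comes from moving along the highway. With primes marking values at $\mathbf y$,

$$\alpha^2(r'-r)=S-\Delta .\tag{3}$$

Thus the search approaches the highway exactly when it gains more than it slides. We have $R'^2=R^2+2R\ell U_2+\ell^2(1-U_1^2)$. Minimizing over $\ell$ gives $R'^2\ge R^2(1-Z^2)$, so

$$r'\ge(1-Z^2)\,r .\tag{4}$$

Fix $0<\eta\le\alpha/4$, and call $\mathbf x$ *inner* if $0<(1+6\eta^2/\alpha^2)\,r\le f$. All points with $0<r\le f/2$ are inner.

**Lemma 2.** *Let $\mathbf x$ be inner and $Z\le\eta$. Then $\mathbf y$ is accepted if and only if $W\ge\tau(1-U_1^2/\alpha^2)$. In this case $f(\mathbf x)-f(\mathbf y)=\Delta$, $\ \ell\le3rZ$, $\ \max\{|S|,\Delta\}\le\ell Z\le3rZ^2$, and*

$$\Delta=(1+\vartheta)\,\ell\,\big(W-\tau+\tau U_1^2/\alpha^2\big)\quad\text{with }|\vartheta|\le7Z^2/\alpha^2 .$$

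*Proof.* We have $\Delta=\alpha R+S-\alpha R'$. Expanding $(\alpha R+S)^2-\alpha^2R'^2$ yields

$$\Delta\cdot(\alpha R+S+\alpha R')=2\alpha^2r\ell\,\big(W-\tau(1-U_1^2/\alpha^2)\big).\tag{5}$$

If $\mathbf y$ is accepted, then $F(\mathbf y)\le f(\mathbf y)\le f(\mathbf x)=F(\mathbf x)$. So $\Delta\ge0$, and both factors on the left of (5) are non-negative.

Conversely, let the right side be non-negative. As $U_1^2/\alpha^2\le1/16$, we get $\ell\le3rZ$ and $|S|\le\ell Z\le3rZ^2<\alpha R$. Hence $\Delta\ge0$ by (5). From $R'\ge R+\ell U_2$ we get $\Delta\le\ell W\le\ell Z$. Since $\mathbf x$ is inner,

$$r'\le r+3r\eta^2/\alpha^2\le f(\mathbf x)-3r\eta^2\le F(\mathbf y).$$

So $f(\mathbf y)=F(\mathbf y)$, and $\mathbf y$ is accepted. Finally, the second factor on the left of (5) equals $2\alpha^2r+2S-\Delta$, and $|2S-\Delta|\le9rZ^2$. This gives the bound on $\vartheta$. $\square$

The *censored search* additionally rejects all samples with $Z>\eta$. In each step such a sample has probability $p_0\le e^{-\eta^2N/4}$. So the censored and the true search agree for $T$ steps except with probability at most $Tp_0$. From now on $S$, $\Delta$ and primed values refer to a step of the censored search, with $S=\Delta=0$ if the sample is rejected. We abbreviate

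$$Y:=N(S-\Delta)/r=\alpha^2N(r'-r)/r .$$

We use the standard exponential drift argument (cf. [13]). Since $e^{-u}\le1-u+u^2e^{|u|}$,

$$\mathbb E X\ge v>0\ \text{ and }\ \mathbb E[X^2e^{\gamma_1|X|}]\le Cv\quad\Longrightarrow\quad\mathbb E\,e^{-\gamma X}\le1\ \text{ for }\gamma:=\min\{\gamma_1,1/C\}.\tag{6}$$

By Jensen's inequality the conclusion persists for smaller $\gamma\ge0$. Suppose that all increments of a process satisfy it, conditionally on the past. Then, by the maximal inequality for non-negative supermartingales, the process ever falls $u$ below its initial value with probability at most $e^{-\gamma u}$.

**Barriers.** Let $\delta\in(0,1]$, $\eta^2\le\delta/4$ and $\gamma>0$. Call $\varrho>0$ a *barrier* for $\mu$ if $\mathbb E\,e^{-\gamma N(r'-r)/r}\le1$ at every point with $\varrho\le r\le(1+\delta)\varrho$ and $f\ge4\varrho$. Such points are inner. Both of our upper bounds rest on the next lemma.

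**Lemma 3.** *Let $\lambda\ge2$, $s\in(0,1]$, $\varepsilon<d$, $r^{[0]}\ge sd$ and $I:=[s\varepsilon/(4\lambda),\,d/4]$. Suppose that $g_\mu(\varrho)\ge\varrho/Q$ on $I$, and that all members in $I$ of some two-sided geometric sequence with ratio $\lambda$ are barriers. Then after $T\ge(4\lambda Q/s)\ln(Nd/\varepsilon)$ steps the error is at most $\varepsilon$ with probability at least $1-1/N-T(p_0+e^{-\gamma\delta N/4})$.*

*Proof.* Consider the censored search and those barriers of the sequence that are at most $sd/4$. Suppose that for one of them $r<\varrho$ occurs while still $f\ge4\varrho$. Then at some time the search entered the zone $\varrho\le r\le(1+\delta)\varrho$ from above, and it next left the zone downwards.

By (4), it entered at $r\ge(1+\delta/2)\varrho$. As $\lambda\ge2$, the entry point determines $\varrho$. Inside the zone $r\le2\varrho$, so $\mathbb E\,e^{-\gamma N(r'-r)/(2\varrho)}\le1$. The downward exit therefore has probability at most $e^{-\gamma\delta N/4}$. We take a union bound over the $T$ entry times and add $Tp_0$ to pass to the true search.

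Outside this event, every iterate up to time $T$ with $f>\varepsilon$ has $r\ge sf/(4\lambda)$, because $(sf/(4\lambda),\,sf/4]$ contains one of the barriers. At a point with these two properties, (1) shows that $f$ decreases by at least $sf/(4\lambda Q)$ in expectation. Let $G$ be the event that $\mathbf x^{[0]},\dots,\mathbf x^{[T-1]}$ all have both properties. By induction, $\mathbb E[f(\mathbf x^{[T]});G]\le d\,e^{-sT/(4\lambda Q)}\le\varepsilon/N$. Markov's inequality completes the proof. $\square$

**Log-uniform lengths.** Consider $\mathrm{ORDS}_{[a,b]}$ and put $L:=\ln(b/a)$. Let $\mathbf x$ be inner with $Ma\sqrt N\le r\le b$ for some $M\ge1$. For now, constants may depend on $\kappa$ and $\eta$.

Given $\mathbf U$ with $Z\le\eta$, Lemma 2 says that the accepted lengths are those up to

$$\ell^*:=\frac{2rW_+}{1-U_1^2/\alpha^2}=2rW_+(1+O(Z^2)),\qquad\ell^*\le3rZ\le b,$$

where $W_+:=\max\{W,0\}$. For these lengths, $\Delta=(1+O(Z^2))\,\ell W(1-\ell/\ell^*)$. We integrate against $d\ell/(L\ell)$. Including the lengths below $a$ changes the integrals of $S$ and $\Delta$ by at most $aZ/L$. Hence

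$$L\,\mathbb E[S\mid\mathbf U]=-2r\beta U_1W_++O(rZ^4+aZ),\qquad L\,\mathbb E[\Delta\mid\mathbf U]=rW_+^2+O(rZ^4+aZ).$$

For $Z>\eta$ both formulas hold trivially. Now we average, using $\mathbb EW_+^2=1/(2N)$, $\mathbb E[VW_+]=0$, $\mathbb EZ^4=O(N^{-2})$ and $\mathbb EZ\le\sqrt{2/N}$.

Furthermore, $X:=N(|S|+\Delta)/r$ satisfies $X\le2N\ell Z/r\le6NZ^2$ on acceptance. The same integration gives $L\,\mathbb E[X^2e^{X/48}\mid\mathbf U]\le18(NZ^2)^2e^{NZ^2/8}$, which has bounded expectation by (2). We have shown:

**Lemma 4.** *At an inner point with $Ma\sqrt N\le r\le b$, a censored step of $\mathrm{ORDS}_{[a,b]}$ satisfies*

$$\mathbb ES=\frac{r}{NL}\Big(\frac1{\kappa^2}+O\big(\tfrac1M+\tfrac1N\big)\Big),\qquad\mathbb E\Delta=\frac r{NL}\Big(\frac12+O\big(\tfrac1M+\tfrac1N\big)\Big),\qquad\mathbb E[X^2e^{X/48}]=O(1/L).$$

In view of (3), everything depends on whether $1/\kappa^2$ exceeds $1/2$.

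**Theorem 5.** *Fix $\kappa>1$ and $s\in(0,1]$. There are $c,C>0$ such that the following holds for $\mathrm{ORDS}_{[a,b]}$ on $\mathrm{HIGHWAY}_\kappa$ whenever $N\ge C$ and $b\ge d$.*

*(i) Let $\kappa<\sqrt2$, $r^{[0]}\ge sd$, $\varepsilon<d$ and $a\le c\varepsilon/\sqrt N$. After $T:=\lceil CN\ln(b/a)\ln(Nd/\varepsilon)\rceil$ steps the error is at most $\varepsilon$ with probability at least $1-1/N-Te^{-cN}$.*

*(ii) Let $\kappa>\sqrt2$, $s<(\kappa^2-2)/(\kappa^2-1)$ and $0<r^{[0]}\le sd$. After any number $T\le cd/(a\sqrt N)$ of steps the error is still at least $cd$ with probability at least $1-(T+1)e^{-cN}$.*

*Proof.* (i) Take $\eta=\alpha/4$, $\delta=1$ and $\lambda=2$. For a large constant $M$ and large $N$, Lemma 4 gives $\mathbb EY=\Omega(1/L)$, and $|Y|\le X$. By (6), every $\varrho\in[Ma\sqrt N,b/2]$ is a barrier with a constant $\gamma$. For small $c$ this range contains the interval $I$ of Lemma 3, and Proposition 1(c) allows $Q=14NL$ on $I$. So Lemma 3 applies.

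(ii) Choose $\bar s$ with $s<\bar s<(\kappa^2-2)/(\kappa^2-1)=(1-2\beta^2)/\alpha^2$. Choose $\eta\le\alpha/4$ so small that $(1+6\eta^2/\alpha^2)\bar s\le1$. Consider the potential $\Phi:=\bar sf-r$ along the censored search. Its initial value is $\Phi_0\ge(\bar s-s)d$. While $\Phi>0$, the current point is inner, $r\le d$, and

$$\alpha^2(\Phi'-\Phi)=(1-\alpha^2\bar s)\Delta-S .$$

By the choice of $\bar s$ we have $(1-\alpha^2\bar s)/2>\beta^2$. Let $M$ be a large constant. For steps made at $r\ge Ma\sqrt N$, Lemma 4 and (6) give $\mathbb E\,e^{-\gamma N(\Phi'-\Phi)/r}\le1$ with a constant $\gamma$, and we may replace $r$ by $d$ in this inequality. So the probability that these steps together ever lower $\Phi$ by $\Phi_0/4$ is $e^{-\Omega(N)}$.

Each of the remaining steps changes $\Phi$ by at most $6r\eta^2/\alpha^2\le Ma\sqrt N$. For small $c$, at most $T$ such steps lower $\Phi$ by no more than $\Phi_0/4$. Hence $f\ge\Phi\ge\Phi_0/2$ throughout. Passing to the true search adds $Tp_0$ to the failure probability. $\square$

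The failure occurs in the very setting of [1, Theorem 7].

**Corollary 6.** *Fix $\kappa>2$. Let $\mathbf x^*=0$, $\mathbf e=(1,\dots,1)/\sqrt N$ and $\varepsilon\le1$, and draw $\mathbf x^{[0]}$ uniformly from $[0,1]^N$. Let $a=0.1\varepsilon/\sqrt{N+1}$ and $b=2\sqrt{N+1}$. With probability $1-e^{-\Omega(N)}$, $\mathrm{ORDS}_{[a,b]}$ on $\mathrm{HIGHWAY}_\kappa$ stays at Euclidean distance $\Omega(\sqrt N)$ from the optimum for $\min\{e^{\Omega(N)},\Omega(\sqrt N/\varepsilon)\}$ steps.*

*Proof.* By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ the start has $d=\Theta(\sqrt N)$, and its ratio $R/h$ is within any fixed tolerance of $1/\sqrt3$. The condition $r/f<(\kappa^2-2)/(\kappa^2-1)$ is equivalent to $R/h<(\kappa^2-2)/(2\sqrt{\kappa^2-1})$. This bound exceeds $1/\sqrt3$ for $\kappa>2$. Now apply Theorem 5(ii) and $|\mathbf x|\ge f(\mathbf x)$. $\square$

**Arbitrary lengths.** To treat all distributions, we compare slide and gain for a single length, uniformly in $\kappa$. Let $\theta:=\tau\sqrt N=\ell\sqrt N/(2r)$ be the normalized length. For large $\kappa$, lengths with $\theta$ below about $\kappa$ pull the search towards the highway. Those just above push it away, but they are rarely accepted.

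**Lemma 7.** *Fix $\delta\in(0,1/10]$ and $\eta:=\delta/4$. There are $c,C,\gamma_1>0$, depending only on $\delta$, such that the following holds for $\sqrt2\le\kappa\le c\sqrt N$, every point with $0<r\le f/2$ and every fixed $\ell>0$.*

*(a) $\mathbb ES\le(1-\delta)\,\mathbb E\Delta+C\,(r/N)\,e^{-(1-3\delta)\kappa^2/2}$.*

*(b) If $(1+\delta)\kappa\le\theta\le(1+\delta)^2\kappa$, then $\mathbb EY\ge\delta p$ and $\mathbb E[Y^2e^{\gamma_1|Y|}]\le Cp$ for some $p\ge c\,e^{-(1+6\delta)\kappa^2/2}$.*

*(c) $\mathbb E[(|Y|+Y^2)e^{\gamma_1|Y|}]\le C\min\{\theta,1/\theta\}$.*

*Proof.* In this proof the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Put $\nu:=\kappa^2/N$. By choosing $c$ small, we make $\nu$ and $1/N\le\nu$ as small as we wish in terms of $\delta$. In particular, we may assume

$$p_0\le e^{-4\kappa^2}/N.\tag{7}$$

Note that $\beta^2\le1/2\le\alpha^2$, so $|\vartheta|\le\delta^2$ in Lemma 2.

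*Part (c).* On acceptance, $|Y|\le4\theta\sqrt NZ$ and $\theta\le\frac32\sqrt NZ$. Hence also $|Y|\le6NZ^2$ and $|Y|\le9(NZ^2)^{3/2}/\theta$. For $\gamma_1\le1/48$ the claim follows from (2).

*Estimates for $\theta\le2\kappa$.* Here $\tau^2\le4\nu$ and $\beta^2\tau^2\le4/N$. The density of $W$ is $\varphi(w)=c_N(1-w^2)^{(N-3)/2}$ with $c_N=\Theta(\sqrt N)$, and $((1-w^2)\varphi)'=-(N-1)w\varphi$. Let $B:=\{W\ge\tau\}$ and

$$q:=\mathbb E[W;B]=\frac{(1-\tau^2)\varphi(\tau)}{N-1},\qquad p:=q/\tau\ge\mathbb P(B),\qquad J:=\mathbb E(W-\tau)_+ .$$

Integration by parts gives $(N-1)J=\tau\,\mathbb E[W^{-2}-1;B]$. For $w\ge\tau$, convexity of $w^{-2}$ gives

$$w(1-\tau^2)-3(w-\tau)\le\tau^3(w^{-2}-1)\le w.$$

Therefore

$$\frac{(1-\tau^2)\,q}{\theta^2+3}\le J\le\frac{N}{N-1}\cdot\frac q{\theta^2}.\tag{8}$$

Let $A$ be the event that the censored search accepts. It contains $B\cap\{Z\le\eta\}$, and we show next that $A\setminus B$ is negligible. Write $V=\tilde V\sqrt{1-W^2}$. Then $\tilde V$ is independent of $W$ and is distributed like a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. By (2) in dimension $N-1$, the variable $\zeta:=2N\tilde V^2+16$ satisfies $\mathbb P\{\zeta>16+u\}\le e^{-u/8}$.

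On $A$ we have $0<W\le\eta$, hence $W^2\le\tau^2+2\eta(W-\tau)_+$. This yields

$$U_1^2/\alpha^2\le2\tilde V^2+4\beta^2W^2\le\zeta/N+4\eta(W-\tau)_+\quad\text{on }A.\tag{9}$$

So $A\setminus B$ requires $\max\{0,\tau(1-\zeta/N)\}\le W<\tau$. On this range $\varphi\le\varphi(\tau)e^{2\tau^2\zeta}$, whence $\mathbb P(A\setminus B\mid\tilde V)\le2\tau q\,\zeta e^{2\tau^2\zeta}$. As $\tau$ is small and $\zeta$ is independent of $B$,

$$\mathbb E[e^{\zeta/20};A\setminus B]=O(\tau q),\qquad\mathbb E[e^{\zeta/20};A]=O(p).\tag{10}$$

On $A\setminus B$ we have $|S|\le\beta\ell\sqrt{\zeta/N}$. This event thus contributes $O(\beta\ell\tau q/\sqrt N)=O(\nu)\beta^2\ell q$ to $\mathbb ES$. The event $A\cap B$ is symmetric in $V$, so it contributes $\beta^2\ell\,\mathbb E[W;A\cap B]$. Hence

$$\beta^2\ell q\,(1-O(\nu)-p_0/q)\le\mathbb ES\le\beta^2\ell q\,(1+O(\nu)).\tag{11}$$

For the gain, Lemma 2 and (9), together with $\tau\le\eta$ on $A\cap B$, give

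$$(1-\delta^2)\,\ell\,(W-\tau)_+\le\Delta\le(1+2\delta^2)\,\ell\,\big((W-\tau)_++\tau\zeta/N\big)\quad\text{on }A.\tag{12}$$

Taking expectations and using (8) and (10), we obtain

$$(1-\delta^2)\,\ell\,(J-p_0)\le\mathbb E\Delta\le(1+2\delta^2)(1+O(\nu))\,\ell q/\theta^2.\tag{13}$$

*Part (a).* We always have $\mathbb E|S|\le3r\,\mathbb EZ^2=6r/N$. This settles the case $\kappa^2\le6/\delta$, so let $3\beta^2\le\delta/2$.

If $\theta\le(1-\delta)\kappa$, then (11) and (8) give

$$\mathbb ES\le\big((1-\delta)^2+\delta/2\big)(1+O(\nu))\,\ell J\le(1-\delta)(1-\delta^2)\,\ell J.$$

By (13) and $\ell\le r$, this is at most $(1-\delta)\mathbb E\Delta+rp_0$. Now use (7).

If $\theta>(1-\delta)\kappa$, acceptance requires $Z\ge z:=(1-\delta)(1-2\eta^2)\kappa/\sqrt N$. Here $z^2(N-2)\ge(1-2\delta)\kappa^2$. By (2),

$$\mathbb E|S|\le3r\,\mathbb E[Z^2;Z\ge z]\le3r\,(z^2+2/N)\,e^{-z^2(N-2)/2}\le\frac{3r}N(\kappa^2+2)\,e^{-(1-2\delta)\kappa^2/2},$$

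which implies the claim.

*Part (b).* We have $q=\Omega\big(N^{-1/2}e^{-\theta^2/(2(1-\tau^2))}\big)$ and $\theta^2/(1-\tau^2)\le(1+5\delta)\kappa^2$. This gives the lower bound on $p=q\sqrt N/\theta$. With (7) it also gives $p_0/q=O(N^{-1/2})$. Since $(1+2\delta^2)/(1+\delta)^2\le1-\frac32\delta$, the bounds (11) and (13) yield $\mathbb E[S-\Delta]\ge\delta\beta^2\ell q$. Hence $\mathbb EY\ge2\delta\beta^2\theta^2p\ge\delta p$.

For the exponential moment, let $\omega:=N\tau(W-\tau)_+$. On $[\tau,1)$ we have $(\ln\varphi)'\le-(N-3)\tau$, so $\mathbb P\{\omega>u\mid B\}\le e^{-u/2}$. On $A$, inequality (12) gives $N\Delta/r\le4\omega+4\tau^2\zeta$, and

$$N|S|/r=2\beta\theta\sqrt N\,|U_1|\le4\big(\beta\theta+\omega/\theta+\sqrt N|\tilde V|\big).$$

Thus $|Y|=O(\omega+\zeta)$. The variables $\omega$ and $\zeta$ are independent, and $\omega=0$ outside $B$. Together with (10), this shows $\mathbb E[Y^2e^{\gamma_1|Y|}]=O(p)$ for a small constant $\gamma_1$. $\square$

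Part (a) yields two lower bounds at once. The second one says that being fast on SPHERE is in itself enough to make a distribution fail.

**Theorem 8.** *Fix $\delta\in(0,1/10]$. There is $c>0$ such that the following holds on $\mathrm{HIGHWAY}_\kappa$ for $\sqrt2\le\kappa\le c\sqrt N$ and $0<r^{[0]}\le\delta d/32$. Put $\Lambda:=e^{(1-3\delta)\kappa^2/2}$. With probability at least $1/2$ the error after $T$ steps exceeds $d/2$, provided that*

*(i) $T\le cN\Lambda$, where the step-size control is arbitrary, or*

*(ii) $T\le c\min\{e^{cN},N\Lambda d/\varepsilon\}$, where $\varepsilon\le d$ and the search is oblivious with $\operatorname{price}_\mu[\varepsilon,d]\le c\Lambda$.*

*Proof.* Take $\eta=\delta/4$. Run the censored search until the non-negative potential $\Psi:=\frac\delta2(d-f)+r$ reaches $\delta d/4$. Before that time, $f>d/2$ and $0<r\le f/2$. We apply Lemma 7(a) conditionally on the past and on $\ell$, and then average over $\ell$. With (3) this gives

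$$\alpha^2\,\mathbb E[\Psi'-\Psi]\le-\frac\delta2\,\mathbb E\Delta+\frac{Cr}{N\Lambda}.$$

Suppose that we are in case (ii) and $r\ge\varepsilon$. The lower bound $|\mathbf x-\mathbf z|-|\mathbf y-\mathbf z|$ behind (1) never exceeds $r$, so censoring costs at most $rp_0$. By (7),

$$\mathbb E\Delta\ge g_\mu(r)-rp_0\ge\frac{(1/c-1)\,r}{N\Lambda}.$$

For small $c$ the drift of $\Psi$ is then non-positive.

So in every step the drift is at most $2C\varepsilon/(N\Lambda)$, where we set $\varepsilon:=d$ in case (i). For small $c$, the stopped potential has expectation at most $\delta d/16$ after $T$ steps. By Markov's inequality it reaches $\delta d/4$ with probability at most $1/4$. Finally, $Tp_0\le1/4$ in both cases. $\square$

**Lengths with gaps.** Parts (b) and (c) suggest a remedy. A length that pushes the search away from the highway prevails if no much shorter length competes effectively with it. For $\lambda\ge2$ we therefore define:

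> $\mathbf{ORDS}^\lambda_{[a,b]}$ is the oblivious search that draws $\ell$ uniformly from the $k:=1+\lfloor\ln(b/a)/\ln\lambda\rfloor$ numbers $b,\ b/\lambda,\ b/\lambda^2,\dots$ that are at least $a$.

**Theorem 9.** *Fix $\delta\in(0,1/10]$. There are $c,C>0$ with the following property. Let $\sqrt2\le\kappa\le c\sqrt N$, $s\in(0,1]$, $\varepsilon<d$, $r^{[0]}\ge sd$, and*

$$\lambda\ge Ce^{(1+7\delta)\kappa^2/2},\qquad a\le\frac{s\varepsilon}{20\lambda^2\sqrt N},\qquad b\ge d .$$

*Then $\mathrm{ORDS}^\lambda_{[a,b]}$ has $\operatorname{price}_\mu[\varepsilon,d]\le21\lambda k$. On $\mathrm{HIGHWAY}_\kappa$, its error after $T:=\lceil(84/s)\,\lambda^2kN\ln(Nd/\varepsilon)\rceil$ steps is at most $\varepsilon$ with probability at least $1-1/N-Te^{-cN}$.*

*Proof.* Let $s\varepsilon/(4\lambda)\le\varrho\le d$ and $\bar\ell:=0.35\varrho/\sqrt{N+1}$. One of the $k$ lengths lies in $(\bar\ell/\lambda,\bar\ell]$. By Proposition 1(b), it gains more than $0.06125\varrho/(\lambda(N+1))$ on SPHERE. So $g_\mu(\varrho)\ge\varrho/Q$ with $Q:=21\lambda kN$, which bounds the price.

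Take $\eta=\delta/4$. For $j\in\mathbb Z$ let $\ell_j:=b\lambda^{-j}$ and $\varrho_j:=\ell_j\sqrt N/(2(1+\delta)^2\kappa)$. Suppose that $\varrho_j$ lies in the interval $I$ of Lemma 3. Then $\ell_j\in[a,b]$.

At a point with $\varrho_j\le r\le(1+\delta)\varrho_j$ and $f\ge4\varrho_j$, Lemma 7(b) applies to $\ell_j$. Over all other lengths, $\min\{\theta,1/\theta\}$ sums to $O(\kappa/\lambda)$. If the constant in the bound on $\lambda$ is large, the bounds of Lemma 7(c) for these lengths therefore sum to at most $\delta p/2$. Averaging over the $k$ lengths, we get $\mathbb EY\ge\delta p/(2k)$ and $\mathbb E[Y^2e^{\gamma_1|Y|}]=O(p/k)$. By (6), $\varrho_j$ is a barrier with a $\gamma$ that depends only on $\delta$. Now apply Lemma 3. $\square$

Thus, up to the logarithmic factor $k$ and the arbitrarily small $\delta$, the price of coping with $\mathrm{HIGHWAY}_\kappa$ obliviously is $e^{\kappa^2/2}$. Letting $\kappa$ grow, we arrive at the answer to our question.

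**Theorem 10.** *There is $c>0$ with the following property. Let $N$ be large, $\varepsilon\le d/N$ and $\Gamma:=\min\{e^N,d/\varepsilon\}$. Then there are $\kappa$ and $T_0$ such that, from any start with error $d$ and $r^{[0]}=d/320$, some method in our framework halves $\mathrm{HIGHWAY}_\kappa$ within $T_0$ steps with probability $1-o(1)$. Yet every oblivious search*

- *needs more than $\Gamma^cT_0$ steps for this task with probability at least $1/2$, or*
- *needs at least $\Gamma^cN$ expected steps to halve some distance $\varrho\in[\varepsilon,d]$ on SPHERE, where $O(N)$ steps suffice with perfect control.*

*Proof.* Take $\delta=1/10$, and let $c_0\le1$ serve as the constant $c$ in both Theorem 8 and Theorem 9. Put $c_1:=c_0^2/10$ and $\kappa^2:=c_1\ln\Gamma$. As $N\le\Gamma\le e^N$, we have $\sqrt2\le\kappa\le c_0\sqrt N$ for large $N$. Also $\Lambda=\Gamma^{0.35c_1}$.

Apply Theorem 9 with target error $d/2$, $s=1/320$, $b=d$, the smallest admissible $\lambda$ and the largest admissible $a$. This gives $T_0=O(\Gamma^{1.7c_1}N\ln^2N)$. So $T_0\le\Gamma^{c_0/5}N$, and the failure probability is $o(1)$.

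If $\operatorname{price}_\mu[\varepsilon,d]\le c_0\Lambda$, then Theorem 8(ii) applies to all $T\le\Gamma^{c_0/2}N$. This is the first alternative.

Otherwise $g_\mu(\varrho)<\varrho/(c_0N\Lambda)$ for some $\varrho\in[\varepsilon,d]$. On SPHERE the distance never grows, and $g_\mu$ is non-decreasing. By optional stopping, halving $\varrho$ takes at least $\varrho/(2g_\mu(\varrho))>c_0N\Lambda/2$ steps in expectation. So $c:=0.3c_1$ works in both cases. $\square$

## 4 Discussion and Conclusion

An oblivious search cannot lose its step size, but it can be led to a place where only tiny steps succeed. On HIGHWAY it is the short steps that lead it there, although every accepted step is an improvement. Offering additional step lengths can therefore do far more harm than the evaluations they consume. For fixed $\kappa>\sqrt2$, $d/\varepsilon=e^N$, and a start as in Theorem 5(ii) with $r^{[0]}=sd$, ORDS needs $e^{\Omega(N)}$ steps. Thinning its lengths to a geometric sequence with a large constant ratio brings this down to $O(N^3)$. So a scale-free length distribution is not a safe default on non-smooth functions.

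Our results concern isotropic sampling with elitist selection. They say nothing about combining the ORDS distribution with covariance matrix adaptation, as suggested in [1]. The upper bounds are proved for the HIGHWAY family only, and the behavior of ORDS at $\kappa=\sqrt2$ is not decided. Moreover, while Theorems 8 and 9 determine the exponent of the price on SPHERE, for the runtime on HIGHWAY itself they leave a gap between about $e^{\kappa^2/2}$ and $e^{\kappa^2}$.

Two questions seem worth pursuing. Is ORDS efficient, from a random start, on every norm that is within a fixed factor below $\sqrt2$ of the Euclidean one? And do sufficiently wide gaps make it efficient on every norm within a constant factor?
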